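\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,booktabs,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scalar}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{The smoothed complexity of the central path and of its tropicalization}
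\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tropical geometry has produced linear programs on which every path-following interior point method needs exponentially many iterations. We show that such examples require an exponentially fine tuning of the orders of magnitude of their coefficients. Consider a linear program in standard form with $n$ variables, an arbitrary right-hand side, arbitrary costs, and an arbitrary pattern of signs and zeros in its matrix. Suppose that the logarithms of the magnitudes of the nonzero matrix entries lie in $[-L,L]$ and carry a noise of width $\sigma\geq 1$. Our main result is that the curvature integral of the central path has expectation $O(n^{10}L/\sigma)$. This bound depends only on the ratio $L/\sigma$, so it holds uniformly up to the tropical limit. It follows that an interior point method finds an exact optimal solution in $n^{O(1)}L/\sigma$ expected iterations, and that the tropical logarithmic and entropic central paths have $n^{O(1)}L/\sigma$ linear pieces in expectation. The linear dependence on $L/\sigma$ is optimal.
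\end{abstract}

\maketitle

\section{Introduction}

The \emph{central path} of the dual pair of linear programs
\begin{equation}\label{eq:LP}
\begin{aligned}
&\text{minimize}\enspace\scalar{c}{x}\enspace\text{subject to}\enspace Ax=b,\ x\geq0,\\
&\text{maximize}\enspace\scalar{b}{y}\enspace\text{subject to}\enspace A^\top y+s=c,\ s\geq0,
\end{aligned}
\end{equation}
where $A\in\R^{m\times n}$ has rank $m\geq 1$ and $n\geq2$, maps $\mu>0$ to the unique feasible triple $(x(\mu),y(\mu),s(\mu))$ such that $x_js_j=\mu$ for all $j$. It exists exactly when both programs are strictly feasible. A path-following interior point method traces a polygonal curve near this path, or near its analogue for another self-concordant barrier.

Lower bounds on the number of segments of such curves come from tropical geometry. One lets the coefficients be powers of a parameter $t$, and studies the limit of the image of the path under $\log_t$ as $t\to+\infty$. This limit, the \emph{tropical central path}, is piecewise linear. Allamigeon, Benchimol, Gaubert and Joswig~\cite{ABGJ18} showed that it can have exponentially many pieces. Allamigeon, Aznag, Gaubert and Hamdi~\cite{AAGH20} found the same limit for the entropic barrier, and Allamigeon, Gaubert and Vandame then treated all barriers:

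\begin{theorem*}[\cite{AGV22}]
For every $d$, there is a family of linear programs with $d$ variables and $2d$ inequalities, depending on $t$, such that the following holds for $t$ large enough. Every path-following method based on a self-concordant barrier, whose parameter is bounded independently of $t$, needs at least $2^d-1$ iterations.
\end{theorem*}

A strongly polynomial algorithm for linear programming has recently been given by OpenAI (see~\cite{SP26} for an account and a refinement), so this obstruction is specific to path following. It remains to understand how widespread it is. In the three constructions above, the exponents of $t$ are prescribed with an exponentially small relative precision. Is this precision necessary, or are there robust families of programs on which the number of iterations grows with the size of the numbers? Smoothed analysis~\cite{ST04} is designed for questions of this kind, and its transfer to the tropical setting was proposed as an open problem in~\cite[Section~5]{ABG14}.

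We answer the question for general linear programs, in the following model.

\begin{assumption}\label{assump}
\emph{(i)} The vectors $b$ and $c$ and the signs of the entries of $A$ (in $\{-,0,+\}$) are fixed, and some matrix with these signs has rank $m$.

\emph{(ii)} The vector $(\log|A_{ij}|)$, indexed by the nonzero entries, is random. Its coordinates lie in $[-L,L]$, and it has a density each of whose partial derivatives is a measure of total variation at most $1/\sigma$.
\end{assumption}

The main example is obtained from any matrix of rank $m$ by multiplying each entry by $e^{\theta_{ij}}$, where the $\theta_{ij}$ are independent and uniform in $[-\sigma,\sigma]$. The assumption implies that $\sigma\leq L$ and that $A$ has rank $m$ almost surely. If $A_{ij}=\pm t^{\alpha_{ij}}$ with random exponents $\alpha_{ij}$, then $L$ and $\sigma$ are both proportional to $\log t$, and the ratio $L/\sigma$ does not depend on $t$.

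We measure the complexity of the path by the curvature integral of Sonnevend, Stoer and Zhao~\cite{SSZ91},
\[
\Ical\coloneqq\int_0^\infty\kappa(\mu)\,\frac{d\mu}{\mu}\,,\qquad\text{where}\quad\kappa(\mu)\coloneqq\|\mu\,\dot x(\mu)\,\dot s(\mu)\|^{1/2}.
\]
Here and below, products and quotients of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. When the central path does not exist, we set $\kappa=0$ and count no iterations. All constants in $O(\cdot)$ are absolute unless stated otherwise.

\begin{theorem}\label{th:main}
Under Assumption~\ref{assump}, we have
\[
\Ex\,\Ical=O\Bigl(n^{10}\Bigl(\frac L\sigma+\log^+\frac1\sigma\Bigr)\Bigr).
\]
\end{theorem}

\begin{corollary}\label{cor:ipm}
Suppose that Assumption~\ref{assump} holds with $\sigma\geq1$. Started from any point of its narrow neighborhood of the central path, the interior point method of~\cite{ADLNV22} finds an exact optimal solution of~\eqref{eq:LP} in an expected number of iterations which is $O(n^{12}\log n\cdot L/\sigma)$.
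\end{corollary}

Thus the expected number of iterations is strongly polynomial as soon as the noise is an inverse polynomial fraction of $L$, however large $L$ may be. Much less noise would not suffice: Proposition~\ref{prop:lower} gives instances, with $L/\sigma$ exponential in $n$, that require $L/(4n\sigma)$ segments. We have not optimized the powers of $n$. Note that the model perturbs all the nonzero entries of $A$, and that $b$ and $c$ may not depend on the noise.

Earlier bounds that are independent of $b$ and $c$ involve a condition number of the matrix. Following Vavasis and Ye~\cite{VY96}, Monteiro and Tsuchiya~\cite{MT08} proved that $\Ical=O(n^{3.5}\log(\bar\chi^*_A+n))$. The analyses of interior point methods for Gaussian matrices~\cite{TTY01} and for additive Gaussian perturbations~\cite{DST11} also proceed by bounding condition numbers. In our model, that approach gives an estimate proportional to $L$, which diverges with $t$. The average-case results of~\cite{DMS05} on the total curvature, and of~\cite{ABG14} on the tropical simplex method, do not depend on the size of the numbers, but they require random signs. Closest in spirit to our work are the smoothed analyses of mean payoff games by Loff and Skomra~\cite{LS24,LS26} and by Asadi, Chatterjee and Luo~\cite{ACL26}, in which the weights of the game play the role of our exponents. These games encode tropical feasibility problems. Theorem~\ref{th:main} deals with real linear programs at every finite scale, including equality constraints and the cancellations that occur near an unknown optimal solution.

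The proof starts from the observation that the monomials in the equations of the central path form a flow in a graph that depends only on the zero pattern of the data. Tropicalizing this flow divides the space of exponents into polyhedral cones, and the real central path is almost straight deep inside each cone. There may be exponentially many cones. However, each has a short vector that moves away from all its walls at once, so a random point is unlikely to be near a wall.

Section~\ref{sec:prelim} contains background on the curvature, and Section~\ref{sec:flows} constructs the cones. We prove Theorem~\ref{th:main} in Section~\ref{sec:main}. In Section~\ref{sec:cor}, we derive Corollary~\ref{cor:ipm}, the bound on the tropical logarithmic and entropic central paths, and the lower bound.

\section{Preliminaries on the curvature of the central path}\label{sec:prelim}

In this section, the data are deterministic and the central path exists. We write $\one$ for the all-one vector, and set $p\coloneqq\mu\dot x/x$, which is the derivative of $\log x$ with respect to $\log\mu$. The following estimates are standard.

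\begin{lemma}\label{lemma:basic}
We have $\mu\dot s/s=\one-p$ and $\kappa^2=\|p(\one-p)\|\leq n/2$. Moreover,
\[
\Bigl\|\frac{dp}{d\log\mu}\Bigr\|\leq3\kappa^2\,,\qquad\text{and}\qquad\kappa^2\leq\sqrt n\,\|p-q\|\quad\text{for all }q\in\{0,1\}^n.
\]
\end{lemma}

\begin{proof}
Differentiating $xs=\mu\one$ gives the two identities. The derivatives of $x$ lie in $\ker A$ and those of $s$ lie in $\im A^\top$. Hence $p$ and $\one-p$ are orthogonal, and $\|p\|^2+\|\one-p\|^2=n$. This gives $\kappa^2\leq n/2$. It also gives the last inequality, since one factor of $|p_j(1-p_j)|$ equals $|p_j-q_j|$ and the other is at most $\sqrt n$. A second differentiation yields $\mu^2\ddot x/x+\mu^2\ddot s/s=-2p(\one-p)$. The two terms on the left are orthogonal, so $\|\mu^2\ddot x/x\|\leq2\kappa^2$. Finally, $dp/d\log\mu=p(\one-p)+\mu^2\ddot x/x$.
\end{proof}

We denote by $\Ncal$ the \emph{wide neighborhood} consisting of the feasible triples $(x,y,s)$ such that $x_js_j\geq\scalar xs/(4n)$ for all $j$.

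\begin{proposition}\label{prop:polygon}
Every point of the central path is joined to an optimal solution by a polygonal curve in $\Ncal$ with at most $1+5\sqrt n\,\Ical$ segments, along which the duality gap $\scalar xs$ decreases.
\end{proposition}

\begin{proof}
Let $\mu_0$ be the parameter of the point, and assume $\Ical<\infty$. As $\int\kappa^2\,d\mu/\mu\leq\sqrt{n/2}\;\Ical$, we can cut $(0,\mu_0]$ into at most $1+5\sqrt n\,\Ical$ intervals on each of which $\int\kappa^2\,d\mu/\mu\leq1/6$. Take $\mu_1<\mu_2$ in the closure of one of them, with $\mu_1>0$, and let $(x^1,s^1)$ and $(x^2,s^2)$ be the corresponding central points.

By Lemma~\ref{lemma:basic}, $p_j$ varies by at most $1/2$ on $[\mu_1,\mu_2]$. So either $p_j\leq3/4$ throughout, or $1-p_j\leq3/4$ throughout. In the first case, $|p_j|\leq4\kappa^2$, whence $x^2_j/x^1_j\leq e^{2/3}<2$. In the second case, $s^2_j/s^1_j<2$ in the same way. In both cases,
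\[
x^1_js^2_j+x^2_js^1_j=\mu_2\bigl(x^1_j/x^2_j+s^1_j/s^2_j\bigr)\geq(\mu_1+\mu_2)/4\,.
\]
At the point $(x,s)=(1-\theta)(x^1,s^1)+\theta(x^2,s^2)$, we obtain $4x_js_j\geq(1-\theta)\mu_1+\theta\mu_2=\scalar xs/n$. Thus the chord lies in $\Ncal$. For the interval adjacent to $0$, let $\mu_1\to0$, and recall that the central path converges to an optimal solution.
\end{proof}

As in~\cite{AAGH20}, we denote by $\K$ the ordered field of absolutely convergent generalized real Puiseux series in $t\to+\infty$, and by $\val\bm z$ the greatest exponent of a nonzero series $\bm z$. This field contains $t^\alpha$ for all real $\alpha$ and is real closed~\cite{DS98}. First-order statements about the ordered field $\R$ therefore hold in $\K$.

\section{Central flows and their tropicalization}\label{sec:flows}

Since the central path may fail to exist, we first regularize its equations. Let $V$ be the disjoint union of the set of rows and the set of columns of $A$, so that $|V|\leq2n$. Given positive numbers $(\eta_v)_{v\in V}$, consider the system
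\begin{equation}\label{eq:reg}
(Ax)_i-b_i+\eta_iy_i=0\,,\qquad x_j\bigl(c_j-(A^\top y)_j+\eta_jx_j\bigr)=\mu\,,\qquad x_j>0\,,
\end{equation}
for all rows $i$ and columns $j$. It always has exactly one solution. Indeed, once $y$ is eliminated, it says that $x$ minimizes the strictly convex and coercive function
\[
\scalar cx+\sum_j\frac{\eta_jx_j^2}2+\sum_i\frac{(Ax-b)_i^2}{2\eta_i}-\mu\sum_j\log x_j\,.
\]

Table~\ref{tab:edges} defines a connected directed multigraph $G$ on $V\cup\{0\}$, whose edge set we denote by $E$. It attaches to each edge $e$ a coefficient $a_e$ and a pair of \emph{factors}. Paths and cycles of $G$ may traverse edges in either direction. A \emph{flow} is a vector indexed by $E$, with entries of any sign, whose net outflow is $1$ at every column and $0$ at every row. A \emph{circulation} has net outflow $0$ everywhere.

\begin{table}[ht]
\caption{The edges of $G$.}\label{tab:edges}
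\centering
\begin{tabular}{llccc}
\toprule
kind & present if & direction & $a_e$ & factors\\
\midrule
matrix edge & $A_{ij}\neq0$ & $j\to i$ & $-A_{ij}/\mu$ & $j,i$\\
data edge & $c_j\neq0$ & $j\to0$ & $c_j/\mu$ & $j,0$\\
data edge & $b_i\neq0$ & $i\to0$ & $-b_i/\mu$ & $i,0$\\
leak & $v\in V$ & $v\to0$ & $\eta_v/\mu$ & $v,v$\\
\bottomrule
\end{tabular}
\end{table}

Put $z_i\coloneqq y_i$, $z_j\coloneqq x_j$ and $z_0\coloneqq1$. For an edge $e$ with factors $v,w$, let
\[
f_e\coloneqq a_ez_vz_w\,.
\]
Multiplying the first equation of~\eqref{eq:reg} by $y_i/\mu$ and the second one by $1/\mu$, we find:
\begin{equation}\label{eq:flow}
\text{if $x>0$ and $y$ has no zero entry, then \eqref{eq:reg} holds if and only if $f$ is a flow.}
\end{equation}
The signs of the $a_e$ are fixed, so the solution of~\eqref{eq:reg} depends only on $\alpha\coloneqq(\log|a_e|)_{e\in E}$. We denote it by $z(\alpha)$, and the associated flow by $f(\alpha)$. In this section, $\alpha$ ranges over all of $\R^E$. Define $\Gamma\colon\R^V\to\R^E$ by $(\Gamma\xi)_e\coloneqq\xi_v+\xi_w$, where $v,w$ are the factors of $e$ and $\xi_0\coloneqq0$. Then $\log|f|=\alpha+\Gamma\log|z|$.

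By transfer, the system with coefficients $\operatorname{sign}(a_e)\,t^{\alpha_e}$ has a unique solution $\bm z$ over $\K$, with flow $\bm f$. Suppose that $\bm z$ has no zero entry. Let $\lambda_1>\dots>\lambda_k$ be the elements of $\{\val\bm f_e: e\in E\}\cup\{0\}$, let $o$ be the index such that $\lambda_o=0$, and let $E_l\coloneqq\{e:\val\bm f_e=\lambda_l\}$. Among these sets, only $E_o$ can be empty. The \emph{type} $\tau$ of $\alpha$ consists of $(E_1,\dots,E_k)$, the index $o$, and the signs of the entries of $\bm z$. There are finitely many types. To each of them we attach the linear map
\[
\Phi_\tau\colon\{\lambda\in\R^k:\lambda_o=0\}\times\R^V\to\R^E,\qquad\Phi_\tau(\lambda,\xi)\coloneqq\sum_l\lambda_l\one_{E_l}-\Gamma\xi\,,
\]
where $\one_{E_l}$ is the indicator vector of $E_l$. If $\alpha$ has type $\tau$, then $\alpha=\Phi_\tau(\lambda,\val\bm z)$.We call $\tau$ \emph{admissible} if it is the type of some $\alpha$ and $\Phi_\tau$ is surjective. We denote by $G_l$ the subgraph formed by the vertex $0$ and the edges in $E_1\cup\dots\cup E_l$, with their endpoints. The next lemma builds on the description of tropical linear spaces by flags~\cite{AK06}.

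\begin{lemma}\label{lemma:ears}
Let $\tau$ be admissible.
\begin{enumerate}
\item[(i)] The map $\Phi_\tau$ is bijective, and $k-1=|E|-|V|$.
\item[(ii)] There are a flow $\varphi^o$ and circulations $\varphi^l$ $(l\neq o)$ with the following properties. Each $\varphi^l$ has integer entries in $[-n,n]$ and is supported on $G_l$. For $e\in E_l$, the entry $\varphi^l_e$ is nonzero and has the sign of $\bm f_e$.
\item[(iii)] Every $G_l$ is connected, and $G_o$ contains all the columns. For $l\neq o$, the set $E_l$ is a path, possibly closed, whose ends belong to $G_{l-1}$ and whose inner vertices do not.
\end{enumerate}
\end{lemma}

\begin{proof}
Add a coordinate $*$ to $E$. Let $\Fcal$ be the space of real vectors $(g,g_*)$ such that $g$ has net outflow $g_*$ at every column and $0$ at every row. Since $G$ is connected, $\dim\Fcal=|E|-|V|+1$. By \emph{block} $l$ we mean $E_l$ if $l\neq o$, and $E_o\cup\{*\}$ if $l=o$.

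Let $g^l\in\Fcal$ be the coefficient of $t^{\lambda_l}$ in $(\bm f,1)$. It has no zero entry on block $l$, and it vanishes on the later blocks. So the $g^l$ are linearly independent, and $k\leq\dim\Fcal$. The surjectivity of $\Phi_\tau$ gives the reverse inequality. This proves~(i), and shows that the $g^l$ form a triangular basis of $\Fcal$. In particular:
\begin{equation}\label{eq:triangular}
\text{a vector of $\Fcal$ that vanishes on the blocks after $l$ is proportional to $g^l$ on block $l$.}
\end{equation}

If $l\neq o$, then $g^l$ is a circulation, so its support contains a cycle that meets $E_l$. Let $\varphi^l$ be the unit circulation around this cycle. By~\eqref{eq:triangular}, for one of the two orientations, it is a positive multiple of $g^l$ on $E_l$. The vector $g^o$ is a flow. By cancelling cycles within its support, we obtain a flow $\varphi^o$ supported on a forest, whose entries are therefore integers in $[-n,n]$. By~\eqref{eq:triangular}, it agrees with $g^o$ on $E_o$. This proves~(ii).

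We prove~(iii) by induction on $l$. For $l=o$, every column is joined to $0$ within the support of $\varphi^o$. A tree of this support that avoids $0$ would contain no column, and so would carry no flow. Hence every edge of $E_o$ is joined to $0$ in $G_o$.

For $l\neq o$, suppose first that the cycle of $\varphi^l$ has no vertex in $G_{l-1}$. Then it equals $E_l$ and consists of matrix edges, so it has even length. The alternating sum of the coordinates along it vanishes on the image of $\Phi_\tau$, a contradiction. Thus the cycle contains a path $P\subset E_l$ whose ends, and no other vertices, belong to $G_{l-1}$. Closing $P$ inside the connected graph $G_{l-1}$ and applying~\eqref{eq:triangular}, we get $P=E_l$.
\end{proof}

For an admissible type, we write $\Phi_\tau^{-1}=(\lambda^\tau,\xi^\tau)$.

\begin{lemma}\label{lemma:inverse}
We have $\|\Phi_\tau^{-1}(h)\|_\infty\leq9n\|h\|_\infty$ for all $h\in\R^E$. If $E_o$ contains no leak, then $\xi^\tau_j(-\one)\in\{0,1\}$ for every column $j$.
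\end{lemma}

\begin{proof}
The vector $\xi=\xi^\tau(h)$ is characterized by the fact that $h+\Gamma\xi$ vanishes on $E_o$ and is constant on each other $E_l$. By Lemma~\ref{lemma:ears}, this amounts to the following nonsingular system of $|E|-(k-1)=|V|$ equations:
\begin{enumerate}
\item[(a)] $\xi_w-\xi_{w'}=h_{e'}-h_e$ for every inner vertex $v$ of a path $E_l$ with $l\neq o$, where the two edges $e$ and $e'$ of the path at $v$ have factors $v,w$ and $v,w'$;
\item[(b)] $\xi_v+\xi_w=-h_e$ for every edge $e\in E_o$, with factors $v,w$.
\end{enumerate}
View these equations as the edges of an auxiliary graph on $V\cup\{0\}$. Each component of this graph contains either $0$, or a cycle (possibly a loop) with an odd number of equations of kind~(b). Otherwise, the homogeneous system would have a nonzero solution. In the first case, $\xi_v$ is a signed sum of at most $|V|$ right-hand sides. In the second case, going from $v$ to the cycle, around it and back expresses $2\xi_v$ as a signed sum of at most $2|V|$ right-hand sides. Hence $\|\xi\|_\infty\leq4n\|h\|_\infty$, and $\|\lambda^\tau(h)\|_\infty\leq\|h\|_\infty+2\|\xi\|_\infty\leq9n\|h\|_\infty$.

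Now take $h=-\one$. The equations~(a) with $l<o$ are homogeneous and linearly independent. They involve only the vertices of $G_{o-1}$ other than $0$, and there is one equation for each such vertex. So $\xi$ vanishes on $G_{o-1}$. If $E_o$ contains no leak, the equations~(b) say that the values of $\xi$ at the two ends of each edge of $E_o$ add up to $1$. We conclude because $G_o$ is connected and contains the columns.
\end{proof}

To every admissible type we associate the open polyhedral cone
\[
C_\tau\coloneqq\{\alpha\in\R^E:\depth_\tau(\alpha)>0\}\,,\qquad\text{where}\quad\depth_\tau(\alpha)\coloneqq\min_{l<k}\bigl(\lambda^\tau_l(\alpha)-\lambda^\tau_{l+1}(\alpha)\bigr).
\]
The depth is invariant under translation by $\im\Gamma$. By Lemma~\ref{lemma:inverse}, it is $18n$-Lipschitz for $\|\cdot\|_\infty$. We now show that, deep inside a cone, the tropical solution determines the real one. This is a quantitative form of patchworking, in the spirit of~\cite{Stu94}. For $e\in E_l$, set $\gamma_e\coloneqq\log|\varphi^l_e|\in[0,\log n]$.

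\begin{proposition}\label{prop:lift}
Let $T\geq\log(4n)$, and suppose that $\depth_\tau(\alpha)\geq T+18n(1+\log n)$. Then $z(\alpha)$ has the signs prescribed by $\tau$, we have $|f_e(\alpha)|\geq1/2$ for all $e\in E_o$, and
\[
\bigl\|\log|z(\alpha)|-\xi^\tau(\alpha-\gamma)\bigr\|_\infty\leq36n^2e^{-T}.
\]
\end{proposition}

\begin{proof}
For $r\in[-1,1]^E$, let $(\lambda,\xi)\coloneqq\Phi_\tau^{-1}(\alpha-\gamma-r)$. Then $\lambda_l-\lambda_{l+1}\geq T$ for all $l<k$. The vector $f\coloneqq\sum_le^{\lambda_l}\varphi^l$ is a flow, since $\lambda_o=0$. If $e\in E_l$, then $\varphi^{l'}_e=0$ for $l'<l$, and so
\[
f_e=e^{\lambda_l}\varphi^l_e\,(1+\theta_e)\,,\qquad\text{with}\quad|\theta_e|\leq n\sum_{i\geq1}e^{-iT}\leq2ne^{-T}\leq\tfrac12\,.
\]
The map $r\mapsto(\log(1+\theta_e))_{e}$ is continuous, and its entries are bounded by $4ne^{-T}\leq1$ in absolute value. By Brouwer's theorem, it has a fixed point $r$. At this point,
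\[
\log|f|=\sum_l\lambda_l\one_{E_l}+\gamma+r=\alpha+\Gamma\xi\,.
\]
Define $z_v\coloneqq\pm e^{\xi_v}$, with the signs of $\tau$. By Lemma~\ref{lemma:ears}(ii), $f$ has the same signs as $\bm f$. Therefore $f_e=a_ez_vz_w$ for every edge $e$ with factors $v,w$, and $z=z(\alpha)$ by~\eqref{eq:flow}. The estimate follows from $\|r\|_\infty\leq4ne^{-T}$ and Lemma~\ref{lemma:inverse}.
\end{proof}

\begin{proposition}\label{prop:fan}
The cones $C_\tau$ are pairwise disjoint, and their closures cover $\R^E$.
\end{proposition}

\begin{proof}
If $\alpha\in C_\tau$, then Proposition~\ref{prop:lift} applies to $R\alpha$ for all large real $R$. It shows that $z(R\alpha)$ has the signs of $\tau$, and that $R^{-1}\log|f(R\alpha)|$ converges to $\sum_l\lambda^\tau_l(\alpha)\one_{E_l}$. So $\alpha$ determines $\tau$.

For the second assertion, we show that every $\alpha$ outside a finite union of proper subspaces lies in a cone. If $\bm z$ has no zero entry, then $\alpha$ has a type $\tau$. Either $\tau$ is admissible and $\alpha\in C_\tau$, or $\alpha$ lies in the proper subspace $\im\Phi_\tau$.

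Suppose next that $\bm y_i=0$ for some row $i$. Delete all such rows, with their edges. The remaining entries of $\bm z$ are nonzero and solve the reduced system. Lemma~\ref{lemma:ears}(i) applies to this system as well. Hence, outside finitely many proper subspaces, $\val\bm x$ is given by one of finitely many linear functions of the remaining coordinates of $\alpha$. Row $i$ of $A$ is nonzero, and its equation now reads $(\bm A\bm x)_i=\bm b_i$. Two of its terms must have the same valuation. This is a nontrivial linear condition on $\alpha$, since it involves the coordinates of two deleted edges, on which these linear functions do not depend.
\end{proof}

We can thus set $\depth(\alpha)\coloneqq\depth_\tau(\alpha)$ if $\alpha\in C_\tau$, and $\depth(\alpha)\coloneqq0$ if $\alpha$ lies in no cone.

\section{Proof of Theorem~\ref{th:main}}\label{sec:main}

We now work under Assumption~\ref{assump}. The first two lemmas bound the expected curvature at a fixed value of $\mu$, independently of $L$. The next two confine the curvature to a deterministic set of values of $\log\mu$, whose measure is proportional to $L$.

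Let $(\zeta_v)_{v\in V}$ be uniform in $[-\sigma,\sigma]$, independent of each other and of $A$. For a fixed $\mu>0$ and an integer $R$, we denote by $\alpha^R\in\R^E$ the random vector associated with the regularization $\eta_v=e^{\zeta_v-R}$. The idea of translating each cone into itself, used in the next proof, appears in the work of Dadush and H\"ahnle~\cite{DH16} on normal fans with wide cones.

\begin{lemma}\label{lemma:depth}
For all $T\geq0$, we have $\Prob(\depth(\alpha^R)\leq T)\leq27n^4T/\sigma$.
\end{lemma}

\begin{proof}
Let $H\subset\R^E$ be the space of vectors that vanish on the data edges. Its dimension is at most $mn+m+n\leq3n^2$. The vector $\alpha^R$ has a density $\rho$ on a translate $H'$ of $H$, and the total variations of the partial derivatives of $\rho$ add up to at most $3n^2/\sigma$.

Given $h\in\R^E$, let $\xi_v$ be the value of $h$ on the data edge at $v$, or $0$ if there is none. Then
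\begin{equation}\label{eq:gauge}
h-\Gamma\xi\in H\qquad\text{and}\qquad\|h-\Gamma\xi\|_\infty\leq3\|h\|_\infty\,.
\end{equation}
In particular, $H+\im\Gamma=\R^E$. The hyperplanes that bound the cones contain $\im\Gamma$, so none of them contains $H'$. By Proposition~\ref{prop:fan}, the sets $C'_\tau\coloneqq C_\tau\cap H'$ partition $H'$ up to a null set.

Adding $\sum_l(o-l)\one_{E_l}$ to $\alpha$ increases every difference $\lambda^\tau_l-\lambda^\tau_{l+1}$ by exactly $1$. The entries of this vector are bounded by $k-1=|E|-|V|\leq3n^2$. By~\eqref{eq:gauge}, there is $h_\tau\in H$ with the same effect and with $\|h_\tau\|_\infty\leq9n^2$. Thus $C'_\tau+uh_\tau\subset C'_\tau$ for all $u\geq0$, and $C'_\tau+Th_\tau$ is the set of points of $C'_\tau$ of depth greater than $T$. If $\rho$ is smooth, we get
\begin{align*}
\Prob(\depth(\alpha^R)\leq T)&=\sum_\tau\int_{C'_\tau}\bigl(\rho(\alpha)-\rho(\alpha+Th_\tau)\bigr)\,d\alpha
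\leq\sum_\tau\int_0^T\!\!\int_{C'_\tau+uh_\tau}|\scalar{\nabla\rho}{h_\tau}|\,d\alpha\,du\\
&\leq9n^2T\int_{H'}\|\nabla\rho\|_1\,d\alpha\leq27n^4T/\sigma\,.
\end{align*}
The general case follows by mollifying $\rho$, which does not increase the total variations.
\end{proof}

\begin{lemma}\label{lemma:pointwise}
For every fixed $\mu>0$, we have $\Ex\,\kappa(\mu)=O(n^{11/2}\log n/\sigma)$.
\end{lemma}

\begin{proof}
Let $T\geq\log(4n)$ and $T'\coloneqq T+18n(2+\log n)$. By Lemma~\ref{lemma:depth} and Fatou's lemma, with probability at least $1-27n^4T'/\sigma$, there are infinitely many positive integers $R$ such that $\depth(\alpha^R)>T'$. Fix such an outcome for which $A$ has rank $m$ and the central path exists. Let $R\to\infty$ along a subsequence of these integers on which the cone $C_\tau$ containing $\alpha^R$ is constant.

At $\eta=0$, the system~\eqref{eq:reg} defines the central path, and its Jacobian with respect to $(x,y)$ is nonsingular there. By the implicit function theorem and uniqueness, for each value of the parameter, the solution of~\eqref{eq:reg} converges to the central point. In particular, the flows $\eta_vz_v^2/\mu$ on the leaks tend to $0$. Proposition~\ref{prop:lift} then shows that $E_o$ contains no leak. By Lemma~\ref{lemma:inverse}, the vector $q\coloneqq(\xi^\tau_j(-\one))_j$ belongs to $\{0,1\}^n$.

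Replacing $\mu$ by $\mu e^\theta$ replaces $\alpha^R$ by $\alpha^R-\theta\one$. For $\theta\in[0,1]$, Proposition~\ref{prop:lift} still applies. Subtracting the two estimates and letting $R\to\infty$, we obtain
\[
\|\log x(\mu e^\theta)-\log x(\mu)-\theta q\|_\infty\leq72n^2e^{-T}.
\]
By Lemma~\ref{lemma:basic}, the second derivative of $\log x_j$ with respect to $\log\mu$ is at most $3n/2$ in absolute value. Taylor's formula with $\theta=e^{-T/2}$ gives $\|p(\mu)-q\|_\infty\leq73n^2e^{-T/2}$. Using Lemma~\ref{lemma:basic} again, we get $\kappa(\mu)\leq9n^{3/2}e^{-T/4}$.

For $0<r\leq\sqrt n$, we choose $T=4\log(9n^{3/2}/r)$ and deduce that
\[
\Prob(\kappa(\mu)>r)\leq\frac{27n^4}\sigma\Bigl(4\log\frac{9n^{3/2}}r+18n(2+\log n)\Bigr).
\]
Since $\kappa\leq\sqrt n$, it remains to integrate over $r\in(0,\sqrt n]$.
\end{proof}

For a basis $B$ of $A$, we use the notation $\bar A\coloneqq A_B^{-1}A$, $\bar b\coloneqq A_B^{-1}b$ and $\bar c\coloneqq c-\bar A^\top c_B$, where the rows of $\bar A$ and $\bar b$ are indexed by $B$. Let $\Lambda\geq0$ be the least number such that, for every basis, each nonzero entry of $|\bar A|$, $|\bar b|$ or $|\bar c|$ is within a factor $e^\Lambda$ of $1$, of some $|b_i|$, or of some $|c_j|$, respectively. We also introduce the deterministic set
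\[
\Sigma\coloneqq\{\log|b_ic_j|: b_ic_j\neq0\}\,,
\]
with the convention that the distance to the empty set is infinite. The next lemma is a variant of the layering arguments of~\cite{VY96,MT08}, which also locates the curved parts of the path.

\begin{lemma}\label{lemma:window}
For all $\mu>0$, we have $\kappa(\mu)^2\leq2n^2\exp\bigl(\Lambda-\dist(\log\mu,\Sigma)/(n+1)\bigr)$.
\end{lemma}

\begin{proof}
Assume $\kappa=\kappa(\mu)>0$, and set $\eps\coloneqq\kappa^2/(2n^2)\leq1/n$. Let $(x,s)$ be the central point, and choose a basis $B$ maximizing $|\det A_B|\prod_{j\in B}x_j$. Let $N$ be its complement. For $j\in B$ and $k\in N$, put $D_{jk}\coloneqq\bar A_{jk}x_k/x_j$. By Cramer's rule, $|D_{jk}|\leq1$. Feasibility and the identity $s_j/s_k=x_k/x_j$ give
\[
\hat b_j\coloneqq\frac{\bar b_j}{x_j}=1+\sum_{k\in N}D_{jk}\,,\qquad\hat c_k\coloneqq\frac{\bar c_k}{s_k}=1-\sum_{j\in B}D_{jk}\,,
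\]
and these numbers have absolute value at most $n$. The conditions $\dot x\in\ker A$ and $\dot s\in\im A^\top$ read
\begin{equation}\label{eq:newton}
p_B+Dp_N=0\,,\qquad(\one-p)_N-D^\top(\one-p)_B=0\,.
\end{equation}

Join $j\in B$ and $k\in N$ whenever $|D_{jk}|\geq\eps$. We claim that some component of this graph contains both an index $j\in B$ with $|\hat b_j|\geq\eps$ and an index $k\in N$ with $|\hat c_k|\geq\eps$. If not, let $q$ be the indicator vector of the union of the components on which $|\hat b|<\eps$. On the other components, $|\hat c|<\eps$. Substituting $q$ for $p$ then satisfies each of the $n$ equations~\eqref{eq:newton} up to an error of at most $n\eps$. Up to the signs of its rows, the matrix of this system is the identity plus a skew-symmetric matrix, so its inverse has norm at most $1$. Hence $\|p-q\|\leq n^{3/2}\eps$, and Lemma~\ref{lemma:basic} gives $\kappa^2\leq n^2\eps=\kappa^2/2$, which is absurd.

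Take $j$ and $k$ as in the claim. Along each edge of the graph, $\log x$ changes by at most $\Lambda+\log(1/\eps)$, and $j$ and $k$ are joined by at most $n-1$ edges. Besides, $|\hat b_j|$ and $|\hat c_k|$ lie in $[\eps,1/\eps]$. From
\[
\mu=x_ks_k=\frac{x_k}{x_j}\cdot\frac{\bar b_j\,\bar c_k}{\hat b_j\,\hat c_k}\,,
\]
we conclude that $\dist(\log\mu,\Sigma)\leq(n+1)(\Lambda+\log(1/\eps))$, which is the desired inequality.
\end{proof}

\begin{lemma}\label{lemma:minors}
The variable $\Lambda'\coloneqq\max(\Lambda-2mL,0)$ satisfies $\Ex\,\Lambda'=O(n^2+n\log^+(1/\sigma))$.
\end{lemma}

\begin{proof}
Up to sign, each entry of $\bar A$, $\bar b$ or $\bar c$ is zero or the quotient by $\det A_B$ of an $m\times m$ minor of $(A\ b)$, or of an $(m+1)\times(m+1)$ minor of $A$ bordered by the row $c^\top$. There are at most $2^{n+2}$ such minors. Each is a homogeneous multiaffine polynomial $P$ of degree at most $m$ in the variables $g_e=|A_{ij}|$. It has at most $(m+1)!$ monomials. Their coefficients are all $\pm1$, all of the form $\pm b_i$, or all of the form $\pm c_j$.

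Suppose that $P$ is not the zero polynomial. Let $\omega$ be the largest absolute value of its coefficients, attained at the monomial $g_{e_1}\cdots g_{e_d}$. Set $P_0\coloneqq P$ and $P_l\coloneqq\partial P_{l-1}/\partial g_{e_l}$, so that $|P_d|=\omega$. Let $0<\delta\leq1/2$. When the other variables are fixed, the inequality $|P_{l-1}|<\delta g_{e_l}|P_l|$ confines $\log g_{e_l}$ to an interval of length $\log\frac{1+\delta}{1-\delta}\leq4\delta$. On almost every line parallel to a coordinate axis, the joint density is essentially bounded by half its variation. So this event has probability at most $2\delta/\sigma$.

Therefore, with probability at least $1-2^{n+3}m\delta/\sigma$, all the minors that are not identically zero satisfy
\[
\delta^me^{-mL}\omega\leq|P|\leq(m+1)!\,e^{mL}\omega\,.
\]
In that case, $\Lambda'\leq2\log(m+1)!+2m\log(1/\delta)$. Integrating this tail bound gives the result.
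\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $W$ be the set of reals at distance at most $2mL(n+1)$ from $\Sigma$. It is deterministic, and its measure is $O(n^4L)$ because $|\Sigma|\leq mn$. By Lemma~\ref{lemma:pointwise},
\[
\Ex\int_{\log\mu\in W}\kappa(\mu)\,\frac{d\mu}\mu=O(n^{19/2}\log n\cdot L/\sigma)\,.
\]
Outside $W$, write $\dist(\log\mu,\Sigma)=(n+1)(2mL+w)$. Each $w>0$ corresponds to at most $2mn$ values of $\mu$. By Lemma~\ref{lemma:window},
\[
\int_{\log\mu\notin W}\kappa(\mu)\,\frac{d\mu}\mu\leq2mn(n+1)\int_0^\infty\min\bigl(\sqrt n,\,2ne^{(\Lambda'-w)/2}\bigr)\,dw=O\bigl(n^{7/2}(\Lambda'+\log n)\bigr).
\]
We conclude by Lemma~\ref{lemma:minors} and the inequality $L/\sigma\geq1$.
\end{proof}

Gaussian noise can be handled by conditioning. A standard Gaussian variable is uniform in $[-R,R]$ given a $\chi_3$-distributed variable $R$, and both $R$ and $1/R$ are integrable. Hence, if the $\log|A_{ij}|$ are independent Gaussian variables with means in $[-L,L]$ and standard deviation $\sigma\geq1$, Theorem~\ref{th:main} gives $\Ex\,\Ical\leq n^{O(1)}(1+L/\sigma)$.

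\section{Central paths with polynomially many linear pieces}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:ipm}]
We use the following guarantee of the subspace layered least squares method~\cite{ADLNV22}. Suppose that a polygonal curve with $k$ segments traverses the wide neighborhood $\Ncal$, from the duality gap of the starting point down to $0$. Then the method reaches an exact optimal solution in $O(n^{3/2}\log n\cdot k)$ iterations. The corollary follows from Proposition~\ref{prop:polygon} and Theorem~\ref{th:main}.
\end{proof}

We now return to the setting of~\cite{ABGJ18,AAGH20}. Consider the program
\begin{equation}\label{eq:puiseux}
\text{minimize}\enspace\scalar{\bm c}{\bm x}\enspace\text{subject to}\enspace\bm x\in\bm{\mathcal P}\coloneqq\{\bm x\in\K^d_{\geq0}:\bm A\bm x\leq\bm b\}\,,
\end{equation}
where $\bm A\in\K^{m\times d}$ has no zero row. With its slack variables, it has $n=m+d$ variables. When this program and its dual are strictly feasible, the real central paths $x_t$ obtained by evaluating the data at $t$ have a limit $\lambda\mapsto\lim_{t\to\infty}\log_tx_t(t^\lambda)$. This is the tropical logarithmic central path. It is piecewise linear, with derivatives in $\{0,1\}^n$~\cite[Proposition~16]{ABGJ18}.

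Suppose that $0\in\bm{\mathcal P}$, that $\val\bm{\mathcal P}$ is the closure of its interior, and that $\bm c>0$. Then the analogous limit for the entropic barrier exists, and it is the projection of the tropical logarithmic central path on the first $d$ coordinates~\cite[Corollary~7]{AAGH20}. In the next statement, we count no breakpoints for a path whose hypotheses fail.

\begin{corollary}\label{cor:tropical}
Fix $\bm b$ and $\bm c$, and let $\bm A_{ij}=\bm a_{ij}t^{\alpha_{ij}}$, where each $\bm a_{ij}\in\K$ is fixed and is zero or has valuation zero. Suppose that the vector of exponents $(\alpha_{ij})$ is distributed as in Assumption~\ref{assump}(ii). Then the tropical logarithmic and entropic central paths of~\eqref{eq:puiseux} have $O(n^{21/2}L/\sigma)$ breakpoints in expectation.
\end{corollary}

\begin{proof}
It suffices to treat the logarithmic path. Let $\Ical_t$ be the curvature integral of the program evaluated at $t$. It is invariant under a positive scaling of the variables, so we may multiply the slack columns by $t^{\zeta_i}$, with independent $\zeta_i$ uniform in $[-\sigma,\sigma]$. Assumption~\ref{assump} then holds with parameters $(L+o(1))\log t$ and $\sigma\log t$. Theorem~\ref{th:main} gives $\limsup_{t\to\infty}\Ex\,\Ical_t=O(n^{10}L/\sigma)$.

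Suppose that the tropical path has $k$ breakpoints, and choose a bounded interval of values of $\lambda$ in each of its pieces. The averages of $p(t^\lambda)$ over these intervals converge to vectors of $\{0,1\}^n$, and consecutive limits are distinct. So the total variation of $p$ is at least $k-o(1)$. By Lemma~\ref{lemma:basic}, it is at most $3\sqrt n\,\Ical_t$. Thus $k\leq3\sqrt n\liminf_{t\to\infty}\Ical_t$, and Fatou's lemma completes the proof.
\end{proof}

We finally show that the dependence on $L/\sigma$ is optimal, using a variant of the instances of~\cite{ABGJ18,AAGH20}.

\begin{proposition}\label{prop:lower}
For every $r\geq1$ and all sufficiently large $L$, there is a distribution satisfying Assumption~\ref{assump}, with $n=5r+3$ and $L/\sigma=(2r+1)2^{r+2}$, such that the following holds for every outcome. The central path exists, and every polygonal curve in $\Ncal$ from the central point of parameter $e^L$ to an optimal solution has at least $2^{r-1}\geq L/(4n\sigma)$ segments.
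\end{proposition}

\begin{proof}
Let $t\coloneqq e^L$ and $\delta\coloneqq2^{-r-2}/(2r+1)$. We minimize $u_0$ over the nonnegative variables $u_0,v_0,\dots,u_r,v_r$, subject to $v_0\leq1$ and
\[
u_k\leq t^{2^{-k}}u_{k-1}\,,\qquad u_k\leq t^{2^{-k}}v_{k-1}\,,\qquad v_k\leq u_{k-1}+v_{k-1}\qquad(1\leq k\leq r).
\]
Add slack variables, and multiply the entries of the matrix by $t^{\theta_{ij}}$, with independent $\theta_{ij}$ uniform in $[-\delta,\delta]$. Assumption~\ref{assump} holds with $\sigma=\delta L$. Every outcome is strictly feasible, has bounded sublevel sets, and has optimal value $0$. In particular, its central path exists.

For $\lambda\in[0,1]$, define
\[
U_0\coloneqq\lambda\,,\quad V_0\coloneqq0\,,\quad U_k\coloneqq2^{-k}+\min(U_{k-1},V_{k-1})\,,\quad V_k\coloneqq\max(U_{k-1},V_{k-1})\,.
\]
Let $(x,y,s)\in\Ncal$ satisfy $\scalar xs=nt^\lambda$. Then $u_0\leq nt^\lambda$. By induction, the constraints give $\log_tu_k\leq U_k+(2k+1)\delta+o(1)$, and likewise for $v_k$. Here $o(1)$ tends to $0$ as $t\to\infty$, uniformly for fixed $r$.

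Conversely, $u'_k\coloneqq t^{U_k-(2k+1)\delta}$ and $v'_k\coloneqq t^{V_k-(2k+1)\delta}$ define a feasible point $x'$ of cost at most $t^\lambda$. Hence $\scalar{x'}s=\scalar c{x'}-\scalar cx+\scalar xs\leq(n+1)t^\lambda$. As $x_js_j\geq t^\lambda/4$, we get $x'_j\leq4(n+1)x_j$ for all $j$. Altogether, for $t$ large enough,
\[
|\log_t(u_r/v_r)-(U_r-V_r)|\leq2(2r+1)\delta+o(1)<2^{-r}.
\]

Since $U_k-V_k=2^{-k}-|U_{k-1}-V_{k-1}|$, the difference $U_r-V_r$ alternates between $2^{-r}$ and $-2^{-r}$ at the points $\lambda=i/2^{r-1}$, where $0\leq i\leq2^{r-1}$. So the linear function $u_r-v_r$ changes sign at least $2^{r-1}$ times along the curve, which requires as many segments.
\end{proof}

In these instances, $n$ is logarithmic in $L/\sigma$. In view of Proposition~\ref{prop:polygon}, no bound of the form $n^{O(1)}(L/\sigma)^{1-\eps}$ with $\eps>0$ can replace that of Theorem~\ref{th:main} when $\sigma\geq1$.

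\end{document}
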